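# A direct proof of the Markov property for sets of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal ordering turns a set of equations with independent random inputs into a directed graph. Why should d-separations in this graph imply conditional independences? Blom, van Diepen and Mooij (2021) proved that they do by a reduction to the d-separation theorem for Bayesian networks. We prove their result in full generality without that theorem. A d-separation determines two explicit sets of variables, and one conditional independence between these sets is preserved while the equations are solved in order. The proof needs no densities, conditional distributions, local Markov property or moral graph. We also include a short proof of the accompanying results on soft and perfect interventions.

## 1. Introduction

Models of systems in equilibrium usually consist of equations that do not say which variable each of them determines. The causal ordering algorithm of Simon (1953) finds an order in which such equations can be solved. Blom et al. (2021) extended the algorithm to arbitrary finite sets of equations and used its output to define the *Markov ordering graph*. Their central result, Theorem 17, states that d-separation in this graph implies conditional independence under a unique solvability assumption.

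Their proof rewrites the equations in recursive form and then cites the d-separation theorem, which does all of the probabilistic work. We replace that theorem by a short induction. The idea can already be seen in a small example.

**Example 1** Consider a reduced version of the bathtub model of Iwasaki and Simon (1994). The inflow $X_I$, the drain size $X_K$ and the specific weight $X_\gamma$ of the water are independent positive random variables. The outflow $X_O$, pressure $X_P$ and depth $X_D$ satisfy

$$f_1:\ X_I-X_O=0,\qquad f_2:\ X_KX_P-X_O=0,\qquad f_3:\ X_\gamma X_D-X_P=0.$$

*Graphical representation.* The equations can be solved for $X_O$, $X_P$ and $X_D$ in turn. The Markov ordering graph has the edges $I\to O\to P\to D$, $K\to P$ and $\gamma\to D$.

*Markov property.* Give $(X_I,X_K)$ to one person and $X_\gamma$ to another. The first computes $X_O$ and $X_P$ and announces $X_P$. The second can then compute $X_D$. Their private information starts out independent. It remains so, given what has been announced, after each computation and each announcement. Hence $X_O$ and $X_D$ are independent given $X_P$. We will show that every d-separation allows such a division of labour.

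### 1.1 Systems of constraints

We work in the setting of Blom et al. (2021). Terminology for graphs and conditional independence is collected in Appendix A, and the proofs are in Appendix B.

**Definition 1** A *system of constraints* consists of:

1. a finite set $V$ of variables with standard measurable domains $\mathcal X_v$;
2. a subset $W\subseteq V$ of *exogenous* variables, with independent random variables $(X_w)_{w\in W}$;
3. a finite set $F$ of constraints $\phi_f(x_{V(f)})=c_f$, where $V(f)\subseteq V$, $\phi_f$ is measurable and $c_f$ is a constant.

Its bipartite graph $\mathcal B$ joins $v\in V$ to $f\in F$ when $v\in V(f)$. A *solution* extends $X_W$ to a family $X=(X_v)_{v\in V}$ of measurable functions of $X_W$ that satisfies all constraints almost surely.

The variables in $V\setminus W$ are called *endogenous*.

### 1.2 Related work and contributions

The d-separation theorem is due to Verma and Pearl (1988). Lauritzen et al. (1990) gave an equivalent criterion in terms of moral graphs. Treatments without densities include Forré and Mooij (2017) and Fritz and Klingler (2023), and Zhang et al. (2026) give a non-probabilistic semantics. For sets of equations with a perfect matching, Mooij (2026) obtains a refined criterion that also accounts for functionally determined variables. Our subject is the original theorem, which does not assume a perfect matching.

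The ingredients of our proof have the following origins.

- Lemma 3 is the block triangular form of Dulmage and Mendelsohn (1958). Blom et al. (2021) use it, as we do, to obtain recursive equations.
- Lemma 8 is a version of one direction of the moralization criterion. The closest statement known to us is Lemma 19 of Henson et al. (2014). A related splitting underlies the topological separation of Heymann et al. (2021).
- Lemma 9 is an elementary property of conditional independence (Dawid, 1979). Applying it once per message is the familiar argument that public discussion creates no conditional dependence between independent parties (Maurer, 1993; Ahlswede and Csiszár, 1993).

Our contribution is to observe that this last argument proves the whole Markov property, and to supply the two parties by an explicit formula that is checked directly from the definition of d-separation. We prove all three lemmas and use no result of Blom et al. (2021). Section 5 compares the proof with earlier ones.

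## 2. Causal ordering

In this section we recall the extended causal ordering algorithm (Blom et al., 2021, Algorithm 3) and state the one property of it that we need.

Let $M$ be a maximum matching of the subgraph $\mathcal B'$ of $\mathcal B$ induced by $(V\setminus W)\cup F$. The *incomplete set* $T_I$ consists of the vertices of $\mathcal B'$ joined to an unmatched variable by an $M$-alternating path, possibly of length zero. The *overcomplete set* $T_O$ is defined in the same way from the unmatched constraints. The remaining vertices of $\mathcal B'$ form the *complete set* $T_C$.

A set of constraints in a bipartite graph is *self-contained* if it has exactly as many neighbours as elements and none of its subsets has fewer neighbours than elements.

**Definition 2** The *clusters* are:

1. the singletons $\{w\}$ with $w\in W$;
2. the connected components of the subgraphs induced by $T_O$ and by $T_I$;
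3. the sets obtained from the subgraph induced by $T_C$ by repeatedly removing a minimal non-empty self-contained set together with its remaining neighbours.

For a cluster $S$, let $\mathrm{pa}(S)$ be the set of variables outside $S$ that occur in a constraint of $S$. The *causal ordering graph* consists of the clusters and the edges $u\to S$ with $u\in\mathrm{pa}(S)$.

Everything below holds for any choice of the matching and of the minimal sets, so we do not need to know that the output is unique.

**Lemma 3** *The clusters partition $V\cup F$. List the exogenous clusters first, then the clusters in $T_O$, and then the clusters in $T_C$ in order of removal. For every listed cluster $S$, the variables in $\mathrm{pa}(S)$ belong to earlier clusters.*

## 3. Markov ordering graph

We first state the solvability assumption and the main theorem, and then follow the proof through for the bathtub.

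### 3.1 Solvability

**Definition 4** A system of constraints is *maximally uniquely solvable* if the following conditions hold.

1. For each cluster $S\subseteq T_O\cup T_C$ there are measurable functions $(g_v)_{v\in S\cap V}$ such that almost surely, for all $x$ with $x_W=X_W$,
$$x\text{ satisfies the constraints in }S\iff x_v=g_v(x_{\mathrm{pa}(S)})\ \text{ for all }v\in S\cap V.\tag{1}$$
2. The same holds with $T_I$ in place of $S$ and with only the implication from right to left.

The second condition serves to guarantee that a solution exists. We will only use the implication from left to right in (1).

### 3.2 Directed global Markov property

**Definition 5** Let $N=W\cup\big(V\cap(T_O\cup T_C)\big)$. The *Markov ordering graph* $\mathcal G$ on $N$ has an edge $u\to v$ whenever $u\in\mathrm{pa}(S)$ for the cluster $S$ containing $v$.

This is the graph $\mathrm{MO}_{\mathrm{CO}}(\mathcal B)$ of Blom et al. (2021), with the exogenous vertices retained as in their Figure 7(b). It is acyclic by Lemma 3. The following is their Theorem 17.

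**Theorem 6** *Let $X$ be a solution of a maximally uniquely solvable system of constraints, and let $A,B,Z\subseteq N$, not necessarily disjoint. If $Z$ d-separates $A$ from $B$ in $\mathcal G$, then $X_A\perp\!\!\!\perp X_B\mid X_Z$.*

The proof in Appendix B.2 takes the set $C$ of vertices that are d-connected to $A$ given $Z$, and defines

$$L=C\cap\mathrm{an}(A\cup Z),\qquad R=N\setminus(C\cup Z).\tag{2}$$

In the language of Example 1, the sets $L$ and $R$ hold the private variables of the two people, and $Z$ holds the announcements. The other variables are never computed.

### 3.3 Application to the bathtub

In Example 1, take $A=\{O\}$, $B=\{D\}$ and $Z=\{P\}$. Then $L=\{I,K,O\}$ and $R=\{\gamma,D\}$. The proof starts with the exogenous variables and adds $O$, $P$ and $D$ in turn:

$$\begin{aligned}
(X_I,X_K)&\perp\!\!\!\perp X_\gamma,\\
(X_I,X_K,X_O)&\perp\!\!\!\perp X_\gamma,\\
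(X_I,X_K,X_O)&\perp\!\!\!\perp X_\gamma\mid X_P,\\
(X_I,X_K,X_O)&\perp\!\!\!\perp (X_\gamma,X_D)\mid X_P.
\end{aligned}$$

## 4. Causal implications

A *soft intervention* replaces a constraint by another one in the same variables. A *perfect intervention* on a cluster replaces its constraints by constraints that fix the values of its variables. Both change the constraints of a single cluster, so they can be treated together.

Call $v$ *reachable* from a cluster $S$ if there are clusters $S=S_0,\dots,S_k$, with $k\ge0$ and $v\in S_k$, such that $S_i$ meets $\mathrm{pa}(S_{i+1})$ for all $i<k$.

**Theorem 7** *Let $X$ be a solution of a maximally uniquely solvable system. Replace any of the constraints in a cluster $S$ by arbitrary constraints, and let $X'$ be a solution of the new system. If $v\in N$ is not reachable from $S$, then $X_v=X'_v$ almost surely.*

This contains the invariance statements in Theorems 20 and 23 of Blom et al. (2021). The argument is the substitution used there and by Simon (1953).

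Those theorems add that the distribution of a reachable variable may change, and the bathtub shows this. Replacing $f_2$ by $2X_KX_P-X_O=0$ halves $X_P$ and $X_D$. Replacing it by $X_P=\xi$ gives $X_D=\xi/X_\gamma$, whose distribution varies with $\xi$.

## 5. Discussion

The proof of Theorem 6 in Blom et al. (2021) has two parts: the reduction to recursive equations, and the cited d-separation theorem. We keep the first part, and the simplification lies in the second. There are three established routes to that part.

**Factorization.** The textbook argument factorizes a joint density over the moral graph of an ancestral set (Lauritzen, 1996). It does not cover Theorem 6 as it stands, because the endogenous variables are functions of the exogenous ones. If $X_I$ has no atoms in Example 1, then $(X_I,X_O)$ has no density with respect to any product of $\sigma$-finite measures.

**Semi-graphoid induction.** The arguments of Verma and Pearl (1988) and Lauritzen et al. (1990) avoid densities. They start from a local Markov property and prove all separation statements together. The induction step distinguishes where the last vertex lies in the statement, derives further separations in a smaller graph, and recombines the resulting independences by the semi-graphoid rules.

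**Markov categories.** Fritz and Klingler (2023) also avoid densities. They use string diagrams, the existence of conditionals, and an equivalence between their separation criterion and the classical one.

These routes are designed for general Bayesian networks. In a system of constraints, every source of randomness is itself a vertex, so the induction can start with all the randomness in place. Each later vertex is a function of variables that are already present. The graph therefore has to be examined only once, to check (2). After that, the induction carries a single statement and every step uses the same rule.

## 6. Conclusion

We gave a self-contained proof that d-separations in the Markov ordering graph imply conditional independences, including for systems with overcomplete and incomplete parts. A d-separation splits the computation of the solution into two halves that exchange only the conditioning variables, and such an exchange preserves conditional independence.

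## Appendix A. Preliminaries

### A.1 Graph separation

In a directed acyclic graph, $\mathrm{pa}(v)$ is the set of parents of $v$, and $\{v\}\cup\mathrm{pa}(v)$ is the *family* of $v$. The set $\mathrm{an}(Z)$ consists of $Z$ and all vertices with a directed path to $Z$.

A *path* has distinct vertices, may follow edges in either direction, and may consist of one vertex. An inner vertex is a *collider* if both adjacent edges of the path point to it. All other vertices of the path, including its ends, are *non-colliders*.

A path is *active* given $Z$ if its colliders lie in $\mathrm{an}(Z)$ and its non-colliders lie outside $Z$. A vertex is *d-connected* to $A$ if it is the last vertex of an active path that starts in $A$. The set $Z$ *d-separates* $A$ from $B$ if no vertex of $B$ is d-connected to $A$.

### A.2 Conditional independence

We write $U\perp\!\!\!\perp U'\mid T$ if $\mathbb P(H\cap H'\mid T)=\mathbb P(H\mid T)\,\mathbb P(H'\mid T)$ almost surely for all $H\in\sigma(U)$ and $H'\in\sigma(U')$. This relation is symmetric in $U$ and $U'$, and it is preserved when components of either are dropped.

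The usual equivalent form of the definition is that $\mathbb P(H'\mid U,T)=\mathbb P(H'\mid T)$ almost surely for all $H'\in\sigma(U')$ (Kallenberg, 2002, Proposition 6.6). By the tower property, this says that

$$\mathbb P(H'\mid U,T)\text{ has a }\sigma(T)\text{-measurable version for every }H'\in\sigma(U').\tag{3}$$

## Appendix B. Proofs

### B.1 Causal ordering

Here we prove Lemma 3.

**Proof** Direct each edge of $\mathcal B'$ towards its variable if it is in $M$, and towards its constraint otherwise. Then $T_I$ consists of the vertices with a directed path from an unmatched variable, and $T_O$ of those with a directed path to an unmatched constraint. The two sets are disjoint. Otherwise a directed path would join two unmatched vertices, and exchanging matched and unmatched edges along it would enlarge $M$.

No arrow leaves $T_I$ and no arrow enters $T_O$. A matched arrow $f\to v$ is the only arrow into $v$ and the only arrow out of $f$, so it cannot enter $T_I$ or leave $T_O$ either. Hence every edge between two of the three sets is unmatched, and its variable precedes its constraint in the order $T_O,T_C,T_I$.

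In particular, $M$ matches $T_C$ perfectly. The set of all constraints in $T_C$ is therefore self-contained in the subgraph induced by $T_C$, and a minimal non-empty self-contained set exists if $T_C\ne\emptyset$. By counting, its neighbours there are exactly its partners under $M$. What remains after its removal is again perfectly matched. So the removals exhaust $T_C$, and the clusters form a partition.

The endogenous variables of a constraint in $T_O$ lie in $T_O$, and thus in the component of that constraint. Those of a constraint in $T_C$ lie in $T_O$, or were removed before it, or are removed with it. ∎

### B.2 Markov property

We prove Theorem 6 from one lemma about graphs and one about probability.

**Lemma 8** *Suppose that $Z$ d-separates $A$ from $B$ in a directed acyclic graph on $N$. There are disjoint sets $L,R\subseteq N\setminus Z$, with $A\subseteq L\cup Z$ and $B\subseteq R\cup Z$, such that the family of every $v\in L\cup R\cup Z$ is contained in $L\cup Z$ or in $R\cup Z$.*

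**Proof** Let $C$ be the set of vertices d-connected to $A$ given $Z$, and put $L=C\cap\mathrm{an}(A\cup Z)$ and $R=N\setminus(C\cup Z)$. The set $C$ contains $A\setminus Z$ and is disjoint from $B$ and $Z$, so only the claim about families needs proof.

A vertex outside $Z$ that lies anywhere on an active path from $A$ is in $C$, because the path can be cut there. Thus, when we extend a path to show that a vertex outside $Z$ is in $C$, we may assume that this vertex is not yet on the path.

1. *Let $v\in R$.* If a parent $p$ were in $C$, appending $p\to v$ to an active path from $A$ to $p$ would give $v\in C$. So the family of $v$ lies in $N\setminus C=R\cup Z$.

2. *Let $v\in L$*, and let $p\notin Z$ be a parent. If $v\in\mathrm{an}(Z)$, append $v\leftarrow p$ to an active path from $A$ to $v$. The result is active, since a vertex of $\mathrm{an}(Z)\setminus Z$ is allowed both as a collider and as a non-collider. Otherwise $v\in\mathrm{an}(A)\setminus\mathrm{an}(Z)$, so there is a path $a\leftarrow\cdots\leftarrow v\leftarrow p$ with $a\in A$. It avoids $Z$ and is therefore active. In both cases $p\in C$, and hence $p\in L$.

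3. *Let $v\in Z$.* If no parent is in $C$, the family of $v$ lies in $R\cup Z$. Otherwise take an active path from $A$ to a parent $q$. If $v$ lies on this path, necessarily as a collider, cut the path at $v$. If not, append $q\to v$. The path now ends with an arrowhead at $v$, so appending $v\leftarrow p$ shows that every parent $p\notin Z$ is in $C$, and hence in $L$. ∎

**Lemma 9** *If $U\perp\!\!\!\perp U'\mid T$ and $Y$ is almost surely equal to a measurable function of $(U,T)$, then $(U,Y)\perp\!\!\!\perp U'\mid T$ and $U\perp\!\!\!\perp U'\mid (T,Y)$.*

**Proof** For $H'\in\sigma(U')$ we have $\mathbb P(H'\mid U,T,Y)=\mathbb P(H'\mid U,T)$ almost surely. By (3), this has a version that is $\sigma(T)$-measurable, and so also $\sigma(T,Y)$-measurable. Both conclusions follow from (3). ∎

**Proof of Theorem 6** The null set in (1) does not depend on $x$, so we may substitute the solution $X$. This gives

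$$X_v=g_v(X_{\mathrm{pa}(v)})\quad\text{almost surely, for all }v\in N\setminus W.\tag{4}$$

By Lemma 3 we can order $N$ with $W$ first and with parents before children. Take $L$ and $R$ from Lemma 8. We show by induction that

$$X_{L\cap Q}\perp\!\!\!\perp X_{R\cap Q}\mid X_{Z\cap Q}\tag{5}$$

for every initial segment $Q\supseteq W$ of this order.

For $Q=W$, the three sets in (5) index disjoint groups of independent variables, so (5) holds.

Suppose that (5) holds for $Q$, and let $v$ be the next vertex. If $v\notin L\cup R\cup Z$, adding $v$ does not change (5). Otherwise we may assume, by symmetry, that the family of $v$ lies in $L\cup Z$. By (4), $X_v$ is then almost surely a measurable function of $(X_{L\cap Q},X_{Z\cap Q})$. Lemma 9 gives (5) for $Q\cup\{v\}$, through its first conclusion if $v\in L$ and its second if $v\in Z$.

For $Q=N$ we obtain $X_L\perp\!\!\!\perp X_R\mid X_Z$. By Lemma 9 we may adjoin $X_Z$ to both sides. The theorem follows because $A\subseteq L\cup Z$ and $B\subseteq R\cup Z$. ∎

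### B.3 Effects of interventions

Finally, we prove Theorem 7.

**Proof** We use induction along the same order of $N$. The two solutions agree on $W$. Let $v\in N\setminus W$ be unreachable from $S$. Its cluster is not $S$, so $X'$ satisfies the original constraints of that cluster. Hence (4) holds at $v$ for both $X$ and $X'$, with the same function $g_v$. The parents of $v$ are also unreachable and come earlier, so the solutions agree on them almost surely. Therefore $X_v=X'_v$ almost surely. ∎
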